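# The Alternate Softmax Estimator Tracks Changing MDPs at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternate policy gradient estimator of Garg et al. (2022) updates only the preference of the sampled action. It recovers well from changes in the environment in experiments, but its analysis covered only bandits with a frozen baseline. We prove that the resulting online actor-critic tracks changing tabular MDPs at the minimax rate. The one modification is a small constant added to the critic after each episode. Suppose that the optimal action values rise by at most $\rho$ per episode, while they may fall arbitrarily. The long-run regret per episode is then $\tilde O\big((H|\mathcal S||\mathcal A|\rho)^{1/3}\big)$, and we prove a lower bound that matches in all four parameters. The algorithm has constant stepsizes and uses no restarts, visit counts, confidence bounds, or coverage assumption. The actor stepsize may be arbitrarily large, and initial policy saturation has only an additive, linear cost. In contrast, a single change forces nearly linear regret on the regular estimator, for every stepsize and every bounded baseline.

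## 1 INTRODUCTION

A softmax policy that has learned a task puts almost all its probability on a few actions. If the task then changes, the usual policy gradient (PG) update is nearly zero, and the agent keeps following an obsolete policy. Garg et al. (2022) proposed a simple remedy: drop the normalization term from the gradient of the log-policy. The resulting *alternate estimator* is biased whenever the critic is wrong. They showed that, in a bandit with a fixed optimistic baseline, this bias pulls the expected update away from saturation. They also observed fast recovery on non-stationary control tasks, and good performance at very large actor stepsizes.

They left open a finite-time theory for MDPs in which the critic is learned. Such a theory faces three difficulties. Learning the critic removes the optimism that was supposed to help. A useful action may lie behind many states that the current policy never visits. And softmax PG can need exponential time even with exact gradients in a stationary MDP (Li et al., 2021). The known methods with near-optimal regret in changing MDPs are built very differently, from confidence bounds and restarts (Mao et al., 2020; Wei and Luo, 2021).

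We show that the alternate estimator needs neither. Its actor and critic together store a table of action values, and the critic is the *average* of each row of this table. The policy almost always selects an entry near the row maximum. Since an average is at most a maximum, the selected entry falls no faster than it would under ordinary averaging of its targets. Optimism therefore survives learning, and it can be replenished at exactly the rate at which the environment improves.

**Contributions:** We prove that the alternate actor-critic attains the minimax dynamic regret, up to the cube root of a logarithm, whenever the optimal action values rise slowly (Theorems 1 and 2). The rewards and transitions are otherwise unrestricted. This follows from a bound that holds for every sequence of MDPs and every initial policy (Theorem 3). That bound also covers the unmodified algorithm, and gives the optimal rate under repeated permutations of the actions. We prove that the regular estimator has no comparable guarantee (Proposition 1). Finally, with a decaying critic stepsize and an action-independent intrinsic reward, we obtain square-root regret in stationary MDPs (Theorem 4). To our knowledge, Theorem 1 is the first minimax tracking guarantee for an actor-critic that uses neither restarts nor confidence bounds.

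## 2 PRELIMINARIES

### Changing MDPs

The finite set $\mathcal S$ of non-terminal states is divided into non-empty layers $\mathcal S_1,\dots,\mathcal S_H$. Every transition leads to a later layer or to the terminal state $s_\times$. The action set satisfies $2\le|\mathcal A|<\infty$. We write
$$\Lambda:=H|\mathcal S||\mathcal A|,\qquad y^+:=\max\{y,0\}.$$

Episode $t$ is played in an MDP $\mathcal M_t$ on these sets. Its start distribution, rewards, and transitions are unknown, and may be chosen as a function of the earlier episodes. Rewards are non-negative, and they sum to at most one along any trajectory from any state. Let $q_t$ and $v_t$ be the *optimal* value functions of $\mathcal M_t$, with $v_t(s_\times)=0$. Let $S_{t,0}$ be the start state and $G_t$ the return of episode $t$. The dynamic regret after $N$ episodes is
$$\mathrm{Reg}(N):=\mathbb E\sum_{t=1}^N\big(v_t(S_{t,0})-G_t\big).$$

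### The Alternate Actor-Critic

The agent keeps preferences $\theta(s,a)$ and a critic $V(s)$, with $V(s_\times)=0$. It samples actions from $\pi(a|s)\propto e^{\theta(s,a)}$. After each transition $(S,A,R,S')$, it performs
$$\delta=R+V(S')-V(S),\qquad \theta(S,A)\leftarrow\theta(S,A)+\alpha\delta,\qquad V(S)\leftarrow V(S)+\beta\delta. \tag{1}$$
This is the tabular online actor-critic of Garg et al. (2022) with the alternate estimator. The regular estimator would instead add $\alpha\delta\,(\mathbf e_A-\boldsymbol\pi(\cdot|S))$ to the vector $\theta(S,\cdot)$.

We allow one more step, which we call *inflation*. After each episode,
$$V(s)\leftarrow V(s)+\kappa\qquad\text{for all }s\in\mathcal S, \tag{2}$$
where $\kappa\ge0$ is a constant. No sweep over the states is needed. The same policies result from running Eq. 1 alone and subtracting $\kappa(t-1)$ from the last reward of episode $t$.

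A subscript $t$ on $V$, $\theta$, or any other table denotes its value at the start of episode $t$. We measure the initial saturation by
$$\Theta:=\max_{s,a,b}\big(\theta_1(s,a)-\theta_1(s,b)\big).$$

## 3 HOW THE CRITIC REMOVES SATURATION

In this section, we state the two identities behind our results. Their proofs are given in §A.

### Actor and Critic Store a Table of Action Values

Let $\eta:=|\mathcal A|\beta$, and let $\bar\theta(s)$ be the unweighted average of $\theta(s,\cdot)$. Define
$$W(s,a):=V(s)+\frac{\eta}{\alpha}\big(\theta(s,a)-\bar\theta(s)\big). \tag{3}$$
The agent never computes this table.

**Lemma 1.** *The critic $V(s)$ is the average of $W(s,\cdot)$, and $\pi(a|s)\propto e^{\alpha W(s,a)/\eta}$. Inflation adds $\kappa$ to every entry of $W$. The update in Eq. 1 changes only the entry $W(S,A)$, by $\eta\delta$. Moreover, with $Y:=R+V(S')$ and $U:=\max_aW(S,a)-W(S,A)$,*
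$$W^{\rm new}(S,A)\ \ge\ (1-\eta)W(S,A)+\eta Y-\eta U\ =\ (1-\eta)\max_aW(S,a)+\eta Y-U. \tag{4}$$

The first form of Eq. 4 compares each entry with a running average of its own targets. The second form prevents the entries of poor actions from falling far below the best entry. We need both, because the critic averages over all actions. The shortfall $U$ is typically of order $\eta/\alpha$, so a larger actor stepsize only makes these bounds better.

**Example 1.** Consider a two-armed bandit in which the first arm pays zero. Let $\theta=[10\;0]^\top$, $\alpha=1$, $\beta=0.1$, and $\kappa=0$. If $V=0$, then $W=[1\;{-1}]^\top$. Pulling the first arm gives $\delta=0$, so nothing moves until the second arm is sampled, which takes about $e^{10}$ steps. If $V=2$, then $W=[3\;1]^\top$. While the first arm is pulled, the second entry stays at $1$. Hence $V\ge1$ for as long as the first arm is preferred, and each pull lowers its preference by at least one. Ten pulls remove the saturation.

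The example shows that the relevant notion of optimism concerns the smallest entry of $W$. We say that the critic *covers the saturation* if $V_1(s)=1+\eta\Theta/\alpha$ for all $s\in\mathcal S$. This ensures $W_1\ge1$. For a uniform initial policy, it just means $V_1=1$.

### Optimism Is Spent at a Known Rate

**Lemma 2.** *If $\beta\le1$ and $V_1\ge0$, then $V_t\ge0$ for all $t$, and on every sample path*
$$\sum_{t=1}^N\big(V_t(S_{t,0})-G_t\big)=\frac1\beta\sum_{s\in\mathcal S}\big(V_1(s)+\kappa N-V_{N+1}(s)\big).$$

Whenever the agent earns less than its critic predicted, the critic's total mass drops. The total shortfall is therefore limited by the mass supplied through initialization and inflation. To bound the regret, it remains to show that the critic stays nearly above $v_t$.

## 4 THE ALTERNATE ESTIMATOR IN CHANGING MDPs

For $\varepsilon\in(0,1]$ and $L\ge1$, we say that the algorithm is *tuned to* $(\varepsilon,L)$ if
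$$\alpha\ge\varepsilon\qquad\text{and}\qquad\beta=\frac{\varepsilon^2}{H|\mathcal A|L}.$$
There is no upper limit on $\alpha$. Proofs for this section are given in §B, §C, and §D.

### Alternate Estimator Attains the Minimax Rate

**Theorem 1 (Tracking).** *Let $\rho\in(0,1/2]$, $L=3\log(1/\rho)$, and $\varepsilon=(\Lambda L\rho)^{1/3}\le1$. Tune the algorithm to $(\varepsilon,L)$, set $\kappa=2\rho$, and let the critic cover the saturation. Suppose that*
$$q_{t+1}(s,a)\le q_t(s,a)+\rho\qquad\text{for all }t,s,a. \tag{5}$$
*Then, for every $N$,*
$$\mathrm{Reg}(N)\le8\varepsilon N+\frac{\varepsilon}{\rho}+\frac{|\mathcal S||\mathcal A|\,\Theta}{\alpha}.$$

None of the parameters depends on $N$, so one run of the algorithm keeps this rate forever. Saturation costs an amount linear in $\Theta$, even though the initial probability of an action may be as small as $e^{-\Theta}$.

Condition 5 is one-sided, and it involves only optimal values. Action values may collapse abruptly and repeatedly. If different pairs collapse at different times, the variation $\sum_t\|q_{t+1}-q_t\|_\infty$ can be of order $|\mathcal S||\mathcal A|\rho N$. A bound in terms of that variation would therefore lose a polynomial factor on this class.

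The next theorem applies to any learner that chooses a policy before each episode using its past observations.

**Theorem 2 (Lower bounds).** *There is an absolute constant $c>0$ with the following property. For all $H$, $|\mathcal S|\ge H$, and $|\mathcal A|\ge2$, there is a division into layers on which both statements below hold for every learner.*

**(1)** *If $0<\rho\le1/\Lambda$ and $N\ge6/\rho$, then some fixed sequence of MDPs with $\|q_{t+1}-q_t\|_\infty\le\rho$ forces $\mathrm{Reg}(N)\ge c\,(\Lambda\rho)^{1/3}N$.*

**(2)** *If $n\ge|\mathcal S||\mathcal A|$ is an integer and $N\ge3n$, then some fixed sequence whose changes are at least $n$ episodes apart, and in which $v_t$ never changes, forces $\mathrm{Reg}(N)\ge c\sqrt{|\mathcal S||\mathcal A|/n}\;N$.*

For $\Theta=0$ and $N\ge6/\rho$, Theorem 1 gives $\mathrm{Reg}(N)\le9\varepsilon N$. The upper and lower bounds thus differ by a factor of order $\log^{1/3}(1/\rho)$. When $\varepsilon>1$, the trivial bound $N$ is already within this factor.

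### Alternate Estimator Recovers from Arbitrary Changes

Theorem 1 is a special case of a bound that assumes nothing about the changes. Define the *rise* after episode $t$ as
$$\rho_t:=\min\Big\{\max_{s,a}\big(q_{t+1}(s,a)-q_t(s,a)\big)^+,\ \ \max_s\big(v_{t+1}(s)-v_t(s)\big)^++\frac{3\varepsilon}{H}\Big\}.$$
The second option makes a change cheap if it only reshuffles which actions are good. Rises that inflation has not yet absorbed accumulate in a *backlog*:
$$d_1:=\max_{s,a}\big(1-W_1(s,a)\big)^+,\qquad d_{t+1}:=\big(d_t+\rho_t-\kappa/2\big)^+.$$

**Theorem 3 (General bound).** *Tune the algorithm to $(\varepsilon,L)$. For every $\kappa\ge0$, every $\theta_1$, every $V_1\ge0$, and every sequence of MDPs,*
$$\mathrm{Reg}(N)\le5\varepsilon N+\frac1\beta\sum_{s\in\mathcal S}\big(V_1(s)+\kappa N\big)+\mathbb E\sum_{t=1}^N\min\{1,d_t\}+\frac{2H|\mathcal A|Ne^{-L}}{\varepsilon}\min\Big\{N,\frac2\kappa\Big\}. \tag{6}$$

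In particular, the agent need not know $\Theta$. If every rise is at most $\kappa/4$, with $\kappa>0$, then any initial backlog disappears within $\lceil4d_1/\kappa\rceil$ episodes. For every $V_1\ge0$, we have $d_1\le1+\eta\Theta/\alpha$.

The first corollary concerns the algorithm exactly as Garg et al. proposed it. It includes all stationary MDPs.

**Corollary 1 (No inflation).** *Let $L=2\log(2N)$ and $\varepsilon=(\Lambda L/N)^{1/3}\le1$. Tune the algorithm to $(\varepsilon,L)$, set $\kappa=0$, and let the critic cover the saturation. If $q_t$ never increases, then*
$$\mathrm{Reg}(N)\le7(\Lambda L)^{1/3}N^{2/3}+|\mathcal S||\mathcal A|\Theta/\alpha.$$

Their MountainCar and Acrobot experiments swap two actions during learning. Such a swap can change $q_t$ drastically, but it preserves $v_t$. The second corollary treats repeated changes of this kind, and its long-run rate matches Theorem 2(2) up to a logarithmic factor.

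**Corollary 2 (Swapped actions).** *Suppose that changes are at least $n\ge2$ episodes apart and that $v_t$ never increases. Let $L=5\log n$ and $\varepsilon=\sqrt{3|\mathcal S||\mathcal A|L/n}\le1$. Tune the algorithm to $(\varepsilon,L)$, set $\kappa=6\varepsilon/(Hn)$, and let the critic cover the saturation. Then, for every $N$,*
$$\mathrm{Reg}(N)\le11\varepsilon N+Hn/3+|\mathcal S||\mathcal A|\Theta/\alpha.$$

### Regular Estimator Fails after a Single Change

Consider a two-armed bandit with deterministic rewards. Arm 2 always pays $1/2$. Arm 1 pays $1$ before episode $\tau$ and $0$ from episode $\tau$ on, where $\tau=\infty$ is allowed. The regular estimator updates $\boldsymbol\theta\leftarrow\boldsymbol\theta+\alpha(R-b_t)(\mathbf e_A-\boldsymbol\pi)$.

**Proposition 1.** *Let $N\ge4$, and start the regular estimator from the uniform policy. Let $\alpha>0$ be arbitrary, possibly depending on $N$. Let $b_t\in[-B,B]$ be any function of the past observations. Then, for some $\tau$ and an absolute constant $c>0$,*
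$$\mathrm{Reg}(N)\ge\frac{cN}{(B+1)^2\log N}.$$

On all these instances, Corollary 1 gives the alternate estimator regret $\tilde O(N^{2/3})$, using a baseline that stays in $[0,1]$. The separation therefore comes from the estimator alone.

## 5 THE ALTERNATE ESTIMATOR IN STATIONARY MDPs

The exponent $2/3$ in Corollary 1 is not a limitation of the actor. Consider a stationary MDP and set $\kappa=0$. At the $j$th visit to a state, run Eq. 1 with critic stepsize $\beta_j$ and reward $R+c_j$, where
$$\beta_j=\frac{2H}{j+2H|\mathcal A|},\qquad c_j=\frac{4|\mathcal A|L}{\varepsilon}\,\beta_j.$$
The intrinsic reward $c_j$ is the same for every action, and the actor stepsize remains constant.

**Theorem 4.** *Let $L=\log(2\Lambda N^3)$, $\varepsilon=L\sqrt{\Lambda/N}\le1$, and $V_1=1+3L/\varepsilon+\Theta/\alpha$. For every $\alpha\ge\varepsilon$,*
$$\mathrm{Reg}(N)\le30L\sqrt{H|\mathcal S||\mathcal A|N}+2|\mathcal S||\mathcal A|\Theta/\alpha.$$

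The proof is given in §E. For bandits, this is the minimax rate up to the factor $L$. For MDPs, it is a factor $\sqrt H$ above the minimax rate. It equals the rate that Jin et al. (2018) proved for Q-learning with Bernstein bonuses, after converting to our normalization.

## 6 RELATED WORKS

**The algorithm.** The tabular update in Eq. 1 goes back to reinforcement comparison (Sutton, 1984) and to the actor-critic in Sutton and Barto (1998). Konda and Borkar (1999) analyzed projected versions asymptotically. Bhatnagar et al. (2022) showed that a slow critic emulates value iteration, assuming that every state-action pair is updated with positive frequency. We also use a slow critic, but assume nothing about exploration. Finite-time guarantees for actor-critics that explore have relied on explicitly optimistic critics (e.g., Tan et al., 2025). For the regular estimator, large stepsizes can hurt even in stationary bandits (Baudry et al., 2025; Lattimore, 2026).

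**Changing MDPs.** Mao et al. (2020) combine restarts, Freedman bonuses, and variance reduction. With $S$ states per layer, $A$ actions, per-step rewards in $[0,1]$, $T=HN$ steps, and a variation budget $\Delta$ on rewards and transitions, their regret is $\tilde O((SA\Delta)^{1/3}HT^{2/3})$. Their lower bound is smaller by $H^{1/3}$. If the variation is spread evenly over episodes, Eq. 5 holds with $\rho=\Delta/N$, and Theorem 1 recovers their rate. Theorem 1 holds on a much larger class than these evenly drifting sequences, and on that class it is tight in $H$ as well. Their result, unlike ours, allows uneven rises at the same rate.

Wei and Luo (2021) remove the need to know the variation, and Gerogiannis et al. (2026) treat piecewise-stationary MDPs by detection and restarts. The policy optimization methods of Fei et al. (2020), Zhong et al. (2021), and Jali et al. (2025) also use restarts. The rate $\rho^{1/3}$ was known for slowly varying two-armed bandits (Krishnamurthy and Gopalan, 2021). Non-increasing rewards have been studied as rotting bandits (Seznec et al., 2020).

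**Ideas that we use.** Eq. 3 has the form of the dueling decomposition (Wang et al., 2016). Crites and Barto (1995) designed a different actor-critic to encode Q-learning. Conserved sums between tables that share a TD error appear in Wan et al. (2021). Optimistic initialization was analyzed by Even-Dar and Mansour (2001), and optimism that grows with time is due to Sutton (1990). Our comparison of the critic with a nonlinear function of the optimal value follows the quasi-optimism of Lee and Oh (2025), who also use a bonus inversely proportional to a count. The stepsizes and the recursion over layers in Theorem 4 follow Jin et al. (2018). Theorem 2 adapts the block constructions of Besbes et al. (2014) and Mao et al. (2020).

## 7 CONCLUSIONS

We showed that the alternate estimator, with a slow and slightly inflated critic, explores and tracks changing MDPs at the minimax rate. The analysis also explains, in the tabular setting, why this estimator recovers from swapped actions and tolerates very large actor stepsizes.

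**Limitations and Future Work:** Our results are for layered tabular MDPs, and the tuning uses a bound on the rate of change. Large sudden rises are not handled optimally. If we know only that $\sum_t\rho_t\le\Delta$ with $\Delta\ge1$, then Theorem 3 and Lemma 6 below give regret of order $(\Lambda\Delta)^{1/4}N^{3/4}$ up to logarithms, whereas restart methods attain the exponent $2/3$. Adapting $\beta$ and $\kappa$ online might remove this gap. The identity in Lemma 1 has a linear analogue when the actor and critic share features, but our optimism argument does not extend directly to that setting.

---

# SUPPLEMENTARY MATERIAL

Throughout, $k:=|\mathcal A|$. A state is visited at most once per episode, and is updated only when the agent leaves it. Hence every table entry read during episode $t$ still has its value from the start of that episode.

## A PROOFS: The Two Identities

*Proof of Lemma 1.* The claims about the average, the policy, and inflation are immediate from Eq. 3. The update in Eq. 1 raises $V(S)$ by $\beta\delta$. It also raises $(\eta/\alpha)\bar\theta(S)$ by $\eta\delta/k=\beta\delta$. These two changes cancel in Eq. 3, leaving only the change $\eta\delta$ in the entry $(S,A)$. Finally,
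$$V(S)\le\max_aW(S,a)=W(S,A)+U.$$
Substituting this in $W^{\rm new}(S,A)=W(S,A)+\eta(Y-V(S))$ gives Eq. 4. ∎

*Proof of Lemma 2.* The new value of $V(S)$ is a convex combination of $V(S)$ and $R+V(S')$, so the critic stays non-negative. The TD errors of episode $t$ telescope to $G_t-V_t(S_{t,0})$. Therefore
$$\sum_sV_{t+1}(s)-\sum_sV_t(s)=\beta\big(G_t-V_t(S_{t,0})\big)+\kappa|\mathcal S|.$$
Summing over $t$ proves the claim. ∎

## B PROOFS: The Upper Bounds in Changing MDPs

Set $x:=\varepsilon/H$. The tuning gives
$$\eta=\frac{\varepsilon^2}{HL}\le x\le1,\qquad\frac{\varepsilon x}{\eta}=L.$$

### B.1 Controlling the Noise

We compare the tables with a slightly shrunken version of the optimal values. For $y\in[0,1]$, define
$$\psi(y):=\frac1\varepsilon\log\frac{1+\varepsilon}{1+\varepsilon(1-y)}.$$
For a transition $(S,A,R,S')$ in episode $t$, we have $R+v_t(S')\in[0,1]$, so we may define
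$$\zeta:=\psi\big(q_t(S,A)\big)-\psi\big(R+v_t(S')\big).$$

**Lemma 3.** *The function $\psi$ is increasing and 1-Lipschitz, with $\psi(0)=0$ and $y-\varepsilon\le\psi(y)\le y$. Further, $R+\psi(v_t(S'))\ge\psi(R+v_t(S'))$. Conditionally on the history up to and including $A$, we have $\mathbb E[e^{\varepsilon\zeta}]=1$.*

*Proof.* The derivative $\psi'(y)=1/(1+\varepsilon(1-y))$ lies in $[1/(1+\varepsilon),1]$. Together with $R\ge0$, this gives every claim except the last. For the last claim, note that $e^{-\varepsilon\psi(y)}$ is affine in $y$, and that $R+v_t(S')$ has conditional mean $q_t(S,A)$. ∎

For the analysis, keep a table $Z(s,a)\in[0,x]$, initialized to zero. At each step, update the visited entry $Z=Z(S,A)$ by
$$\tilde Z:=(1-\eta)Z+\eta\zeta,\qquad Z^{\rm new}:=\min\{\tilde Z^+,x\}.$$
The *overflow* of the step is $(\tilde Z-x)^++(U-x)^+$. Let $\xi_t$ be the total overflow in episode $t$.

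**Lemma 4.** $\mathbb E\sum_{t=1}^N\xi_t\le2HkNe^{-L}/\varepsilon$.

*Proof.* By Lemma 1 and $\alpha\ge\varepsilon$, conditionally on the history up to the arrival at $S$,
$$\mathbb P(U>y)\le ke^{-\varepsilon y/\eta}\qquad(y\ge0). \tag{7}$$
Integrating over $y\ge x$ gives $\mathbb E(U-x)^+\le k(\eta/\varepsilon)e^{-L}\le ke^{-L}/\varepsilon$. There are at most $HN$ steps, so these terms contribute at most $HkNe^{-L}/\varepsilon$.

Now let $F(z):=e^{\varepsilon z/\eta}$, and condition on the history up to and including $A$. By Lemma 3, concavity, and $F(Z)\ge1$,
$$\mathbb EF(\tilde Z)=F(Z)^{1-\eta}\le(1-\eta)F(Z)+\eta\le F(Z). \tag{8}$$
Since $F(Z^{\rm new})\le1+F(\tilde Z)$, it follows that
$$\mathbb E\big[F(Z^{\rm new})-F(Z)\big]\le2-\eta F(Z).$$
Sum this over all steps and take expectations. The left side telescopes to $\mathbb E\sum_{s,a}(F(Z_{N+1}(s,a))-1)\ge0$. Hence $\mathbb E\sum_{\rm steps}F(Z)\le2HN/\eta$.

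The inequality $u^+\le e^u$ gives $(\tilde Z-x)^+\le(\eta/\varepsilon)e^{-L}F(\tilde Z)$. By Eq. 8, these terms contribute at most $2HNe^{-L}/\varepsilon$ in expectation. The lemma follows from $k+2\le2k$. ∎

### B.2 The Critic Stays Nearly Optimistic

Define
$$D_1:=d_1,\qquad D_{t+1}:=(D_t+\xi_t+\rho_t-\kappa)^+,\qquad e_h:=4x(H-h).$$

**Lemma 5.** *On every sample path, for all $t$, all $s\in\mathcal S_h$, and all $a$,*
$$W_t(s,a)\ge\psi(q_t(s,a))-Z_t(s,a)-x-e_h-D_t, \tag{9}$$
$$W_t(s,a)\ge\psi(v_t(s))-4x-e_h-D_t. \tag{10}$$

*Proof.* Both inequalities hold at $t=1$, because $W_1\ge1-d_1$ and $\psi\le1$. Assume that they hold at $t$. We follow the three events that lead to episode $t+1$.

**Step 1 (The updates).** Consider a step with $S\in\mathcal S_h$, and abbreviate $E:=e_h+D_t\ge0$. We first claim that
$$V_t(S')\ge\psi(v_t(S'))-E.$$
If $S'$ is terminal, this is trivial. If $S'\in\mathcal S_{h'}$, then $h'>h$, so $4x+e_{h'}\le e_h$, and the claim follows by averaging Eq. 10 over actions. By Lemma 3,
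$$Y\ge\psi\big(R+v_t(S')\big)-E=\psi(q_t(S,A))-\zeta-E. \tag{11}$$

Insert Eqs. 9 and 11 in the first form of Eq. 4. Using $\tilde Z\le Z^{\rm new}+(\tilde Z-x)^+$ and $\eta U\le\eta x+(U-x)^+$, we obtain
$$\begin{aligned}W^{\rm new}(S,A)&\ge\psi(q_t(S,A))-\tilde Z-(1-\eta)x-\eta U-E\\&\ge\psi(q_t(S,A))-Z^{\rm new}-x-E-(\tilde Z-x)^+-(U-x)^+.\end{aligned}$$

Next, apply Eq. 9 to an optimal action at $S$. Since $Z\le x$, this gives
$$\max_aW_t(S,a)\ge\psi(v_t(S))-2x-E.$$
Eq. 11 also gives $Y\ge-E\ge\psi(v_t(S))-1-E$. The second form of Eq. 4, together with $\eta\le x$, now yields
$$W^{\rm new}(S,A)\ge\psi(v_t(S))-2x-\eta-U-E\ge\psi(v_t(S))-4x-E-(U-x)^+.$$

No other entry changes at this step. At the end of the episode, both inequalities therefore hold for the updated tables, with $D_t$ replaced by $D_t+\xi_t$.

**Step 2 (Inflation).** Every entry of $W$ rises by $\kappa$. Both inequalities now hold with $D':=D_t+\xi_t-\kappa$ in place of $D_t$.

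**Step 3 (The change of MDP).** Let
$$r_q:=\max_{s,a}(q_{t+1}-q_t)^+,\qquad r_v:=\max_s(v_{t+1}-v_t)^+\le r_q.$$
Because $\psi$ is increasing and 1-Lipschitz, both inequalities hold for $\mathcal M_{t+1}$ with $D'+r_q$. Alternatively, Eq. 10 alone gives
$$W_{t+1}(s,a)\ge\psi(v_{t+1}(s))-x-e_h-(D'+r_v+3x).$$
Since $v_{t+1}(s)\ge q_{t+1}(s,a)$ and $Z\ge0$, this implies both inequalities with $D'+r_v+3x$.

The better of the two options is $D'+\rho_t$. Replacing it by its positive part $D_{t+1}$ only weakens the inequalities. ∎

### B.3 Summing the Regret

**Lemma 6.** *Let $y_1=0$ and $y_{t+1}=(y_t+u_t-c)^+$, where $u_t\ge0$ and $c\ge0$. Then*
$$\sum_{t=1}^N\min\{1,y_t\}\le\min\{N,1/c\}\sum_{t=1}^Nu_t.$$

*Proof.* The bound with $N$ follows from $y_t\le\sum_{i\le N}u_i$. For the other bound, note that $y_{t+1}-y_t\le u_t-c\,\mathbb I(y_{t+1}>0)$. Summing over $t$ shows that $y_t$ is positive at most $\sum_tu_t/c$ times. ∎

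*Proof of Theorem 3.* Let $d'_1=0$ and $d'_{t+1}=(d'_t+\xi_t-\kappa/2)^+$. By induction, $D_t\le d_t+d'_t$. Averaging Eq. 10 over actions and using Lemma 3 gives
$$v_t(s)-V_t(s)\le\varepsilon+4xH+D_t=5\varepsilon+D_t.$$
Also $v_t(s)-V_t(s)\le1$, because $V_t\ge0$. Therefore
$$v_t(S_{t,0})-G_t\le5\varepsilon+\min\{1,d_t\}+\min\{1,d'_t\}+\big(V_t(S_{t,0})-G_t\big).$$
Sum over $t$ and take expectations. Lemma 2 bounds the last term, and Lemmas 4 and 6 bound the term involving $d'_t$. This gives Eq. 6. ∎

In the next three proofs, the critic covers the saturation. Thus $d_1=0$, and
$$\frac1\beta\sum_s\big(V_1(s)+\kappa N\big)=\frac{\Lambda L}{\varepsilon^2}(1+\kappa N)+\frac{|\mathcal S|k\Theta}{\alpha}. \tag{12}$$

*Proof of Theorem 1.* We have $\rho_t\le\rho=\kappa/2$, so $d_t=0$ for all $t$. Since $\Lambda L/\varepsilon^2=\varepsilon/\rho$, the first term on the right of Eq. 12 equals $\varepsilon/\rho+2\varepsilon N$. The last term of Eq. 6 is at most $2HkN\rho^2/\varepsilon$. This is at most $\varepsilon N$, because $L\ge2$ and $\varepsilon^2\ge\varepsilon^3=\Lambda L\rho\ge2Hk\rho$. ∎

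*Proof of Corollary 1.* Here $\rho_t=0$, so $d_t=0$. We also have $\Lambda L/\varepsilon^2=\varepsilon N$. The last term of Eq. 6 equals $Hk/(2\varepsilon)$. This is at most $\varepsilon N$, because $\varepsilon^2N\ge\varepsilon^3N=\Lambda L$. ∎

*Proof of Corollary 2.* The rise is at most $3\varepsilon/H=n\kappa/2$ at a change, and zero otherwise. The backlog is therefore cleared by the next change, and $d_t\le3\varepsilon$ throughout. The first term on the right of Eq. 12 equals $Hn/3+2\varepsilon N$.

The last term of Eq. 6 is at most $H^2kn^{-4}N/\varepsilon^2$. The condition $\varepsilon\le1$ implies $n\ge Hk$, so $H^2k\le n^2$. Also $\varepsilon^3\ge n^{-3/2}$. This term is thus at most $\varepsilon N$. ∎

## C PROOFS: The Lower Bounds

*Proof of Theorem 2.* Put $m:=\lfloor|\mathcal S|/H\rfloor$ states in each layer. Any remaining states are unreachable and terminate with zero reward. Note that $|\mathcal S|/2\le Hm\le|\mathcal S|$. Fix an integer $n\ge Hmk$, and let
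$$g:=\frac1{14}\sqrt{\frac{mk}{Hn}}\le\frac1{4H}.$$

**The MDPs.** The start state is uniform on the $m$ states of the first layer. With probability $u_t(s,a)$, action $a$ in state $s$ pays one and ends the episode. Otherwise it pays zero, and leads to a uniformly chosen one of the $m$ states of the next layer, or to $s_\times$ from the last layer.

Divide time into blocks of $3n$ episodes. For each state $s$ and each $j\ge0$, draw an independent uniform action $a_j(s)$. In the $i$th episode of block $j\ge1$, set
$$u_t(s,a)=\frac1{4H}+g\max\big\{f_i\,\mathbb I(a=a_{j-1}(s)),\ f'_i\,\mathbb I(a=a_j(s))\big\}.$$
For part (1), use the gradual schedule $f'_i=\min\{1,i/n\}$ and $f_i=\min\{1,(2-i/n)^+\}$. For part (2), use the abrupt schedule $f'_i=1$ and $f_i=0$.

In both cases, $\max_au_t(s,a)=1/(4H)+g\le1/(2H)$ at all times. The optimal value on layer $h$ is therefore a constant $v^{(h)}\le1/2$ that does not depend on $t$. With $v^{(H+1)}=0$,
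$$q_t(s,a)=v^{(h+1)}+u_t(s,a)\big(1-v^{(h+1)}\big).$$
Under the gradual schedule, it follows that $\|q_{t+1}-q_t\|_\infty\le g/n$.

Under any policy, each of the $Hm$ states is visited with probability between $1/(2m)$ and $1/m$. In the last $n$ episodes of block $j$, every action other than $a_j(s)$ has $v_t(s)-q_t(s,a)\ge g/2$. The regret of an episode is the expected sum of these gaps along the trajectory. For a policy $\pi_t$ used in one of those episodes, it is therefore at least
$$\frac{g}{4m}\sum_s\big(1-\pi_t(a_j(s)|s)\big), \tag{13}$$
where the sum is over the $Hm$ states.

**The learner cannot identify $a_j(s)$.** Fix $s$ and $j$, and condition on all the other hidden actions. Let $\mathbb P_a$ be the law of the interaction through block $j$ when $a_j(s)=a$. Let $\mathbb P_0$ be the law when the term with $f'_i$ is deleted at state $s$ during block $j$.

The two environments differ only at $(s,a)$ in block $j$. There, the success probabilities $u$ and $u'$ differ by at most $g$, and both lie in $[1/(4H),1/2]$. Their Bernoulli divergence is at most $(u-u')^2/(u'(1-u'))\le8Hg^2$. State $s$ is visited at most $3n/m$ times in expectation during the block. The chain rule for the KL divergence gives
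$$\frac1k\sum_aD_{\rm KL}(\mathbb P_0\|\mathbb P_a)\le\frac{24Hg^2n}{mk}\le\frac18.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Hence, for every episode $t$ in the block,
$$\frac1k\sum_a\mathbb E_a\big[\pi_t(a|s)\big]\le\frac1k+\frac14\le\frac34.$$

The expectation of Eq. 13 is thus at least $Hg/16$. If $N\ge3n$, at least $N/6$ episodes lie in the last third of a complete block. Some realization of the hidden actions therefore gives
$$\mathrm{Reg}(N)\ge\frac{HgN}{96}=\frac{N}{1344}\sqrt{\frac{Hmk}{n}}. \tag{14}$$
With the abrupt schedule, this proves part (2).

For part (1), let $n_0:=(mk/(H\rho^2))^{1/3}$ and $n:=\lceil n_0\rceil$. The assumption $\Lambda\rho\le1$ gives $H^2mk\rho\le1$, and hence $Hmk\le n_0\le1/\rho$. Thus $n\le2n_0$ and $3n\le N$. Also $g/n\le\rho/14$, so the drift constraint holds. Finally,
$$\sqrt{Hmk/n_0}=(H^2mk\rho)^{1/3}\ge(\Lambda\rho/2)^{1/3}.$$
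Substituting in Eq. 14 completes the proof. ∎

## D PROOFS: The Regular Estimator

*Proof of Proposition 1.* Let $M:=B+1$, so that $|R-b_t|\le M$. Let $z_t:=\theta_t(1)-\theta_t(2)$ and $\Delta z_t:=z_{t+1}-z_t$. Define $w(z):=e^z/(1+e^z)^2$, which is the product of the two action probabilities. It satisfies $w(z)\le e^{-|z|}$, and $w(z')\le e\,w(z)$ whenever $|z'-z|\le1$.

The increment $\Delta z_t$ equals $2\alpha(R-b_t)\pi_t(2)$ if arm 1 is pulled, and $-2\alpha(R-b_t)\pi_t(1)$ otherwise. Conditionally on the past,
$$|\Delta z_t|\le2\alpha M,\qquad\mathbb E|\Delta z_t|\le4\alpha Mw(z_t),$$
and $\mathbb E\Delta z_t=\alpha w(z_t)$ before the change.

**Step 1 (The policy saturates).** Consider the instance without a change, and let $\bar w:=144M(\log N)/N$. We claim that there is a deterministic $\tau\le N/2$ with
$$\mathbb P\big(\alpha w(z_\tau)\le\bar w\big)\ge1/2. \tag{15}$$

Suppose first that $\alpha\ge8\log N$. The two equally likely values of $|z_2|$ are $\alpha|1-b_1|$ and $\alpha|1/2-b_1|$, and one of them is at least $\alpha/4$. For that value, $\alpha w(z_2)\le\alpha e^{-\alpha/8}/N\le3/N$. So $\tau=2$ works.

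Suppose now that $\alpha<8\log N$, and let $z^*:=\log(1+\alpha N)$. By considering the last time at which $z_t\le z^*$, we get
$$z_{N+1}\le z^*+2\alpha M+\sum_{t=1}^N|\Delta z_t|\,\mathbb I(z_t>z^*).$$
Taking expectations gives
$$\sum_{t=1}^N\mathbb E\big[\alpha w(z_t)\big]=\mathbb Ez_{N+1}\le z^*+2\alpha M+4M\le24M\log N.$$
Since $\lfloor N/2\rfloor\ge N/3$, some $\tau\le N/2$ has $\mathbb E[\alpha w(z_\tau)]\le\bar w/2$. Markov's inequality gives Eq. 15.

**Step 2 (It stays saturated).** The instance with a change at $\tau$ has the same law up to the start of episode $\tau$. Let $n:=\lfloor1/(8eM\bar w)\rfloor\le N/2$, and condition on a history with $\alpha w(z_\tau)\le\bar w$.

In either instance, consider the sum of $|\Delta z_t|$ over the next $n$ steps, stopped when $z$ first leaves $[z_\tau-1,z_\tau+1]$. Its expectation is at most $4eMn\bar w\le1/2$. Leaving the interval requires this sum to exceed one. So, with probability at least $1/2$, $z_t$ stays in the interval for $\tau\le t\le\tau+n$.

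If $z_\tau\ge0$, then in the instance with a change, each such episode has expected regret at least $1/(2(1+e))$. If $z_\tau<0$, the same holds in the instance without a change. The two regrets therefore sum to at least $(n+1)/(8(1+e))$. The claim follows from $n+1\ge N/(1152\,eM^2\log N)$. ∎

## E PROOFS: The Stationary Bound

*Proof of Theorem 4.* Write $v$ for the optimal value function, and fix an optimal action $a^*(s)$ at every state. Define
$$\eta_j:=k\beta_j\le1,\qquad x_j:=\eta_jL/\varepsilon\ge\eta_j,\qquad\gamma_j:=\eta_{j+1}/\eta_j\in(0,1),$$
so that $c_j=4x_j$. We keep $\psi$ and $\zeta$ from §B.1. At a state whose next visit is its $j$th, define $W$ by Eq. 3 with $\eta=\eta_j$.

A visit has two effects on the row $W(s,\cdot)$. First, Lemma 1 applies with $Y=R+c_j+V(S')$, and produces a row $W'$ with average $V'$. Second, the change of stepsize replaces this row by $\gamma_jW'+(1-\gamma_j)V'$.

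**Step 1 (A likely event).** Keep one variable $Z(s)$ per state, initialized to zero. At the $j$th visit, let
$$\tilde Z:=\begin{cases}(1-\eta_j)Z+\eta_j\zeta&\text{if }A=a^*(s),\\Z&\text{otherwise,}\end{cases}\qquad Z^{\rm new}:=\gamma_j\tilde Z.$$
The quantity $F:=e^{\varepsilon Z/\eta_j}$, with $j$ the index of the next visit, either stays unchanged or becomes $F^{1-\eta_j}e^{\varepsilon\zeta}$. By Lemma 3, its expectation grows by at most one per episode. At the start of any episode $t\le N$, Markov's inequality gives $\mathbb P(Z(s)>x_j)\le Ne^{-L}$. Eq. 7 gives $\mathbb P(U>x_j)\le ke^{-L}$ at each step.

Let $\mathcal E$ be the event that neither $Z(s)>x_j$ nor $U>x_j$ ever occurs in the first $N$ episodes. Then
$$\mathbb P(\mathcal E^c)\le(|\mathcal S|N^2+HkN)e^{-L}\le1/N.$$

**Step 2 (Optimism).** On $\mathcal E$, we claim that at the start of every episode $t\le N+1$,
$$W(s,a^*(s))\ge\psi(v(s))+3x_j-Z(s),\qquad W(s,a)\ge\psi(v(s))\quad\text{for all }a. \tag{16}$$
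This holds initially, because $W_1\ge1+3L/\varepsilon$.

Assume Eq. 16, consider a visit to $s$, and write $\psi_s:=\psi(v(s))$. Averaging the second inequality at $S'$ and using Lemma 3 gives $Y\ge\psi(R+v(S'))+4x_j$. If $A=a^*(s)$, the first form of Eq. 4 gives
$$W'(s,a^*(s))\ge(1-\eta_j)(\psi_s+3x_j-Z)+\eta_j(\psi_s-\zeta+4x_j)-\eta_jx_j=\psi_s+3x_j-\tilde Z.$$
For any other $A$, the same bound holds because this entry is unchanged. For every $A$, the second form of Eq. 4 gives
$$W'(s,A)\ge(1-\eta_j)(\psi_s+2x_j)+\eta_j(\psi_s-1+4x_j)-x_j\ge\psi_s+x_j-\eta_j\ge\psi_s.$$
Thus $V'\ge\psi_s$. Since $\gamma_jx_j=x_{j+1}$, the row $\gamma_jW'+(1-\gamma_j)V'$ satisfies Eq. 16 with index $j+1$.

**Step 3 (Regret).** Let $\Phi_t(s):=V_t(s)-\psi(v(s))$. Step 2 gives $\Phi_t\ge0$ on $\mathcal E$. We always have $\Phi_t\ge-1$, since the critic stays non-negative.

Suppose that a state is visited $J$ times. Let $\phi_j$ be its value of $\Phi$ just before the $j$th visit, and $\phi_{J+1}$ its final value. Since $1/\beta_j=k+j/(2H)$, summation by parts gives
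$$\sum_{j=1}^J(-\delta_j)=\sum_{j=1}^J\frac{\phi_j-\phi_{j+1}}{\beta_j}=k\phi_1+\frac1{2H}\sum_{j=1}^J\phi_j-\Big(k+\frac J{2H}\Big)\phi_{J+1}. \tag{17}$$

Let $S_t^h$ be the first state of episode $t$ that lies in layer $h$ or later, possibly $s_\times$. Let $G_t^h$ be the environment's reward collected from that state on. Define
$$P_h:=\mathbb E\sum_{t=1}^N\Phi_t(S_t^h)^+,\qquad\mathrm{Reg}_h:=\mathbb E\sum_{t=1}^N\big(v(S_t^h)-G_t^h\big)\ge0.$$

The sum $\sum_t(V_t(S_t^h)-G_t^h)$ equals the sum of $c_j-\delta_j$ over all visits to layers $h$ and later. We bound its expectation from both sides.

- By Lemma 3 and Step 1, it is at least $P_h-1-\varepsilon N+\mathrm{Reg}_h$.
- For the upper bound, sum Eq. 17 over these states. The first terms contribute at most $|\mathcal S|kV_1$. The middle terms contribute at most $\frac1{2H}\sum_{h'}P_{h'}$. The last terms are non-positive on $\mathcal E$ and total at most $|\mathcal S|k+N/2$ otherwise, so they contribute at most $|\mathcal S|k+1$. The intrinsic rewards contribute at most $|\mathcal S|\sum_{j\le N}c_j$.

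Combining the two bounds gives, for every $h$,
$$P_h+\mathrm{Reg}_h\le C+\tfrac12\max_{h'}P_{h'},\qquad C:=\varepsilon N+2+|\mathcal S|k(V_1+1)+|\mathcal S|\sum_{j=1}^Nc_j.$$
All $P_h$ are finite, so $\max_hP_h\le2C$. It follows that $\mathrm{Reg}(N)=\mathrm{Reg}_1\le2C$.

Finally, $\sum_{j\le N}\eta_j\le2Hk\log(1+N/(2Hk))\le2HkL$, so $|\mathcal S|\sum_jc_j\le8\Lambda L^2/\varepsilon$. Also $2+|\mathcal S|k(V_1+1)\le6\Lambda L^2/\varepsilon+|\mathcal S|k\Theta/\alpha$. Since $\Lambda L^2/\varepsilon=\varepsilon N=L\sqrt{\Lambda N}$, we obtain
$$C\le15L\sqrt{\Lambda N}+|\mathcal S|k\Theta/\alpha,$$
which proves the theorem. ∎
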